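# The Price of Multiple Testing for Marginal MAP with Black-box Summations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based bounds for marginal MAP must compare exponentially many MAP configurations through noisy estimates of their values. We ask how many samples this multiple testing problem costs when the AND/OR search tree over the MAX variables is fixed and its summation problems are black boxes that return bounded importance weights. For the complete tree with $h$ levels of binary MAX variables and $b$-way decomposition, the answer is one logarithm per level. At constant confidence, the minimax sample size is $(\Theta(\log b))^h$ times the budget that ignores multiple testing. The upper bound comes from an algorithm that gives finite-sample bounds on any tree with bounded domain sizes, and the lower bound holds for all adaptive algorithms. For fixed $h$, bounding the optimum on these complete trees is polynomially cheaper than finding a near-optimal configuration. The same arguments show that a fixed number $h$ of nested expectations of binary maxima, with bounded rewards, has minimax simulation cost $\Theta(\epsilon^{-2}\log^h(1/\epsilon))$.

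## 1 INTRODUCTION

Marginal MAP (MMAP) asks for the best configuration of some variables of a graphical model (the MAX variables) after the others (the SUM variables) have been summed out. Leading solvers traverse an AND/OR search space over the MAX variables [Dechter and Mateescu, 2007; Marinescu *et al.*, 2014] and meet a summation problem at the end of every branch. When these sums are intractable, importance sampling with bounded weights can supply confidence intervals for them [Liu *et al.*, 2015; Lou *et al.*, 2017].

Lou *et al.* [2018] point out that combining such intervals is a multiple hypothesis testing problem over a possibly exponential number of configurations. Their algorithm, mixed dynamic importance sampling (MDIS), sidesteps the problem by replicating the SUM variables $K$ times and bounding a single sum. Marinescu *et al.* [2018] also combine sampling with MMAP search. Neither work determines how much of the cost of multiple testing is unavoidable.

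The bandit literature treats related questions. Choosing among unrelated alternatives needs no correction for their number [Even-Dar *et al.*, 2006]. When alternatives share components, as they do under AND nodes, standard allocations pay the logarithm of their number [Soare *et al.*, 2014; Chen *et al.*, 2017]. These works, like those on noisy game trees [Kaufmann and Koolen, 2017], aim to identify a good solution. For estimating only the value, Cai and Low [2011] determine the optimal error for a sum of absolute values under equal Gaussian noise, where only a logarithmic factor can be saved over the plug-in estimate.

The closest line of work is multilevel Monte Carlo for nested expectations. For one expectation of a maximum it costs $O(\epsilon^{-2}\log^2(1/\epsilon))$ in the worst case [Giles, 2018], and $O(\epsilon^{-2})$ if near-ties are assumed to be rare [Giles and Goda, 2019]. For any fixed depth, Syed and Wang [2023] obtain cost $O(\epsilon^{-2-\alpha})$ for every $\alpha>0$. Recent quantum bounds for trees with chance nodes also leave polylogarithmic factors open [Raat *et al.*, 2026]. We are not aware of an earlier lower bound showing that any of these logarithms is necessary.

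**Our Contributions.** We work with a fixed search tree and black-box summation problems, and measure sample sizes against a baseline that ignores multiple testing. Suppose that a configuration involves at most $m$ summation problems and that the tree has $h$ levels of MAX variables.

1. For bounded domain sizes, we give finite-sample bounds on the MMAP optimum at $[O(1+h^{-1}\log m)]^h$ times the baseline, at constant confidence (Theorem 1).
2. On complete trees with binary MAX variables, we prove a lower bound that matches up to a constant factor per level (Theorem 2). The price is thus $\Theta(\log^h m)$ for fixed $h$, and can be polynomial in $m$ at logarithmic depth.
3. On the same trees, for fixed $h$, bounding the optimum takes order $m^2\log^h m$ samples, while finding a near-optimal configuration takes at least order $m^3$ (Proposition 2).
4. We determine the optimal rate for nested expectations of binary maxima with bounded rewards at every fixed depth (Theorem 3). At depth one, this replaces $\log^2(1/\epsilon)$ by $\log(1/\epsilon)$ and shows that the remaining logarithm is needed.

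## 2 BACKGROUND

Let $f$ be a product of nonnegative factors over MAX variables $X_{\mathrm M}$ and SUM variables $X_{\mathrm S}$. The MMAP optimum is
$$\pi^\star=\max_{x_{\mathrm M}}\sum_{x_{\mathrm S}}f(x_{\mathrm M},x_{\mathrm S}).$$

### 2.1 AND/OR SEARCH TREES

We consider an AND/OR search tree in which all MAX variables have been expanded. AND and OR nodes alternate, and each leaf $\ell$ is a summation problem with value $Z_\ell>0$. The log-value of a node is
$$\theta_n=\begin{cases}\ln Z_n,& n\text{ a leaf},\\ \sum_{i\in ch(n)}\theta_i,& n\text{ an AND node},\\ \max_{i\in ch(n)}\theta_i,& n\text{ an OR node}.\end{cases}$$
At the root, $\theta=\ln\pi^\star$. Arc weights only add known constants, so we omit them.

A MAP configuration keeps every child of each AND node it reaches and one child of each OR node. Its log-value is the sum over its leaves. We write $m_n$ for the largest number of leaves in a configuration below $n$, and drop the subscript at the root.

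**Example.** The *complete tree* $T_{b,h}$, for $b\ge2$, is defined recursively. The tree $T_{b,0}$ is a leaf. The tree $T_{b,h}$ is an AND node with $b$ OR children, each having two copies of $T_{b,h-1}$ as children. Here $m=b^h$.

### 2.2 BLACK-BOX SUMMATIONS

A *sample* from leaf $\ell$ is an independent draw of an importance weight in $[0,U_\ell]$ with mean $Z_\ell$. The bound $U_\ell$ is known and satisfies $U_\ell\le GZ_\ell$, so $G$ measures the quality of the heuristic. An algorithm chooses leaves adaptively and learns about them only through samples. Throughout, $G\ge2$ and $0<\epsilon\le1/8$.

**Definition 1 (sample complexity).** *$N^\star(T)$ is the infimum of the worst-case expected number of samples, over algorithms that on every instance on $T$ return $\widehat\theta$ with $\Pr[|\widehat\theta-\theta|\le\epsilon]\ge3/4$.*

Our lower bounds use the leaves $\mathsf B(x)$, $0\le x\le1$, whose weight equals $G$ with probability $(1+x)/G$ and is zero otherwise. The likelihood ratio of one sample relative to $\mathsf B(0)$ is $1+xS$, where $S=1$ for a nonzero weight and $S=-1/(G-1)$ for a zero weight. Under $\mathsf B(0)$,
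$$\mathbb E S=0,\qquad |S|\le1,\qquad \mathbb ES^2\le 2/G. \tag{1}$$
We will repeatedly use
$$|\ln(1+z)-z|\le z^2\quad\text{for }|z|\le1/2. \tag{2}$$
By (1) and (2), $\mathrm{KL}(\mathsf B(0)\|\mathsf B(x))\le2x^2/G$ for $x\le1/2$. The reverse divergence is at most the $\chi^2$ divergence, so it obeys the same bound for all $x\le1$. Under adaptive sampling, the divergence between the laws of the history is the sum of the leaf divergences, weighted by the expected sample counts under the first law [Kaufmann *et al.*, 2016].

### 2.3 A BASELINE WITHOUT MULTIPLE TESTING

Define $C_\ell=1$ at leaves, and
$$C_n=\sum_{i\in ch(n)}C_i\ \ \text{(OR)},\qquad C_n=\Big(\sum_{i\in ch(n)}\sqrt{C_i}\Big)^2\ \ \text{(AND)}.$$
For $T_{b,h}$ this gives $C=2^hm^2$.

Suppose leaf $\ell$ receives $N_\ell$ unit-variance observations, $N$ in total. The estimate of a configuration then has variance $R=\sum 1/N_\ell$, summed over its leaves. Some configuration has
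$$R\ge C/N. \tag{3}$$
This follows by induction, with $N_i$ the budget below child $i$. At OR nodes, $\max_i C_i/N_i\ge\sum_i C_i/\sum_i N_i$. At AND nodes, Cauchy–Schwarz gives $\sum_i C_i/N_i\ge(\sum_i\sqrt{C_i})^2/\sum_i N_i$. Both steps are tight for a suitable allocation. Thus $C/\epsilon^2$ is the budget that gives each configuration, considered on its own, variance $\epsilon^2$.

This budget is also necessary. Run an algorithm with all leaves equal to $\mathsf B(0)$, let $N_\ell$ be the expected counts, and take a configuration satisfying (3). Raise the log-value of each of its leaves by $t_\ell=3\epsilon/(RN_\ell)$, placing the whole increase of $3\epsilon$ on an unsampled leaf if there is one. The optimum rises by $3\epsilon$.

Since $e^{t_\ell}-1\le\min(2t_\ell,1/2)$, the divergence between the two instances is at most $72\epsilon^2/(GR)$. A correct algorithm separates them by total variation at least $1/2$. By Pinsker's inequality the divergence is at least $1/2$, which gives the following.

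**Proposition 1.** *For every tree, $N^\star(T)\ge GC/(144\epsilon^2)$.*

We call the ratio of $N^\star(T)$ to $GC/\epsilon^2$ the *price of multiple testing*.

## 3 OUR ALGORITHM

The maximum of two noisy estimates can have a bias as large as the noise. At an AND node, independent noise partly cancels, but biases add. We therefore control the two separately. For $0<\beta\le\sigma\le1$, the procedure $\mathrm{Est}(n,\sigma,\beta)$ returns $X$ with
$$\mathbb E(X-\theta_n)^2\le\sigma^2,\qquad |\mathbb EX-\theta_n|\le\beta. \tag{4}$$
Every call uses fresh samples, and its *cost* is the expected number it draws.

### 3.1 LEAVES AND AND NODES

At a leaf we use a device of Huber [2017]. Draw weights, accepting a weight $w$ with probability $w/U_\ell$, until one is accepted. Add up one independent standard exponential variable per draw. The total $\xi$ is exponential with rate $Z_\ell/U_\ell$. Hence, with $\gamma_{\mathrm E}$ denoting Euler's constant,
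$$\ln U_\ell-\ln\xi-\gamma_{\mathrm E} \tag{5}$$
has mean $\theta_\ell$ and variance $\pi^2/6<2$. An average of $\lceil2/\sigma^2\rceil$ copies satisfies (4) at cost at most $3G/\sigma^2$.

At an AND node, let $q_i=\sqrt{C_i/C_n}$, so that $\sum_iq_i=1$. We add the children's estimates, computed with
$$\sigma_i=\sigma\sqrt{q_i/2},\qquad \beta_i=\beta\sqrt{q_im_i/(2m_n)}. \tag{6}$$
The variance of the sum is at most $\sigma^2/2$. By Cauchy–Schwarz its bias is at most $\beta/\sqrt2$, so (4) holds. We also record that
$$\sum_i\frac{C_i}{\sigma_i^2}=\frac{2C_n}{\sigma^2},\qquad \frac{\sqrt{m_i}\,\sigma_i}{\beta_i}=\frac{\sqrt{m_n}\,\sigma}{\beta}. \tag{7}$$

### 3.2 OR NODES

An OR node with more than two children is replaced by a balanced tournament of binary OR nodes. At a binary node we keep an incumbent child and let the other child challenge it at finer and finer scales. The value of the last incumbent equals the value of the first plus the gains from all switches. We estimate this sum by sampling one scale, as shown in Alg. 1.

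**Algorithm 1** Estimation with Rare Switches

```
Est(n, σ, β):
  if n is a leaf:  return the average of ⌈2/σ²⌉ copies of (5)
  if n is AND:     return Σ_i Est(i, σ_i, β_i), using (6)
  // n is an OR node with two children
  L ← ⌈log₂(σ/β)⌉;  r ← 2 + ⌈log₂(L+1)⌉;  τ_j ← 2^(−j) σ/21
  Draw J in {0,…,L} with Pr[J = j] = 4^(−j) for 1 ≤ j ≤ L
  a_(−1) ← first child
  for j = 0,…,J:  a_j ← Duel(a_(j−1), τ_j, r)
  X ← Est(a_0, τ_0, τ_L)
  if J ≥ 1 and a_J ≠ a_(J−1):
      X ← X + 4^J [ Est(a_J, τ_J, τ_L) − Est(a_(J−1), τ_J, τ_L) ]
  return X

Duel(a, τ, r):                 // a′ is the other child
  for k = 1,…,r:
      t ← τ/(10k)
      if Est(a′, t, t) − Est(a, t, t) ≤ 2τ:  return a
  return a′
```

**Remarks on Alg. 1.**

1) Sampling one term of a telescoping sum follows Rhee and Glynn [2015], and telescoping over improving decision rules appears in Belomestny *et al.* [2015]. Our saving comes from the duel. It makes the expected number of switches constant over *all* scales, while a tie costs only a constant number of comparisons per scale.

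2) MDIS uses one number $K$ of replicates to balance exploration against accuracy. Here scale $j$ uses about $4^j$ times as many replicates as scale $0$ and is reached with probability about $4^{-j}$.

**The duels.** Assume that the children satisfy (4), and imagine all $L+1$ duels being played. Consider a duel at scale $\tau$ in which the challenger's true advantage is $D$. The difference computed in round $k$ has root mean square error at most $\tau/(5k)$. Chebyshev's inequality gives three facts.

- If $D\le\tau$, the challenger survives each round with probability at most $1/25$. It wins with probability at most $25^{-r}\le1/(L+1)$.
- If $D\le-3\tau$, it wins with probability at most $(\tau/D)^4$, because $r\ge2$.
- If $D\ge3\tau$, then $D-2\tau\ge D/3$. It loses with probability at most $\sum_k 9\tau^2/(25k^2D^2)\le(\tau/D)^2$.

Let $\Delta$ be the absolute difference between the children's log-values. Let $j^\star$ be the least $j\ge0$ with $\Delta\ge3\tau_j$, or infinity if there is none. All sums below are restricted to $j\le L$.

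For $j\ge j^\star$, put $u_j=\tau_j/\Delta\le1/3$, and let $\omega_j$ be the probability that $a_j$ is the worse child. The last two facts give $\omega_j\le u_j^2$. For $j>j^\star$ they also give $\omega_j\le\omega_{j-1}u_j^2+u_j^4\le5u_j^4$. Therefore
$$\sum_{j\ge j^\star}\omega_j\le\frac4{27},\qquad \sum_{j\ge j^\star}\frac{\omega_j}{u_j^2}\le\frac{32}{27}. \tag{8}$$
Treating $j<j^\star$ and $j\ge j^\star$ separately, we also have
$$\mathbb E(\theta_n-\theta_{a_j})^2\le9\tau_j^2\qquad(0\le j\le L). \tag{9}$$

Let $p_j=\Pr[a_j\ne a_{j-1}]$. The scales with $\Delta\le\tau_j$ contribute at most $1$ to $\sum_j p_j$, and at most two scales have $\tau_j<\Delta<3\tau_j$. Hence $\sum_{j\le j^\star}p_j\le4$. For $1\le j\le j^\star$ we have $\Delta<6\tau_j$, while for $j>j^\star$ we have $p_j\le\omega_{j-1}+\omega_j$. Together with (8), this yields
$$\sum_{j\ge1}p_j\le5,\qquad \sum_{j\ge1}p_j\frac{\Delta^2}{\tau_j^2}\le 4\cdot36+5\cdot\frac{32}{27}\le150. \tag{10}$$

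**Accuracy.** If the calls outside the duels were unbiased, $\mathbb EX$ would telescope to $\mathbb E\theta_{a_L}$. By (9) and (10), the bias is therefore at most
$$3\tau_L+\tau_L\Big(1+2\sum_{j\ge1}p_j\Big)\le14\tau_L\le\beta.$$
By (9), the first term of $X$ is within $4\tau_0$ of $\theta_n$ in root mean square. The correction term has second moment at most
$$\sum_{j\ge1}4^jp_j(\Delta+2\tau_j)^2=\tau_0^2\sum_{j\ge1}p_j\Big(\frac\Delta{\tau_j}+2\Big)^2\le\tau_0^2\big(\sqrt{150}+2\sqrt5\big)^2\le(17\tau_0)^2.$$
The total root mean square error is at most $21\tau_0=\sigma$.

**Cost.** Suppose that calling both children with parameters $(s,t)$ costs at most $\phi(s/t)/s^2$ in total, where $\phi$ is nondecreasing. By (10), the calls outside the duels cost at most $6\phi(2^L)/\tau_0^2$.

Round $k$ of a duel at scale $\tau$ costs at most $100k^2\phi(1)/\tau^2$. The whole duel thus costs at most $200\phi(1)/\tau^2$ if $D\le\tau$, and at most $100r^3\phi(1)/\tau^2$ otherwise. By (8), the expected number of scales of the second kind is at most $3+4/27<4$.

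Duel $j$ is played with probability at most $\frac43 4^{-j}$, independently of the outcomes. So all duels together cost at most
$$\tfrac43\,\phi(1)\,\tau_0^{-2}\big(200(L+1)+400r^3\big).$$
Since $r^3=O(L+1)$ and $2^L\le2\sigma/\beta$, we have proved the following.

**Lemma 1.** *Suppose the calls made to the children of a binary OR node satisfy (4) and the cost bound given by $\phi$. Then the call at the node satisfies (4), and for an absolute constant $c$ its cost is at most*
$$c\,\sigma^{-2}\big[\phi(2\sigma/\beta)+\phi(1)\ln(e\sigma/\beta)\big].$$

### 3.3 FINITE-SAMPLE BOUNDS

By induction, (4) holds at every node. To bound the cost, suppose OR nodes have at most $d$ children, and fix $\lambda\in(0,1]$. We claim that
$$\mathrm{cost}(n,\sigma,\beta)\le 3G\,F_nC_n\,\sigma^{-2}\big(\sqrt{m_n}\,\sigma/\beta\big)^\lambda. \tag{11}$$
Here $F_n=1$ at leaves, $F_n=2\max_iF_i$ at AND nodes, and $F_n=(c'_d/\lambda)\max_iF_i$ at OR nodes, with $c'_d$ depending only on $d$.

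For leaves the claim is immediate, and for AND nodes it follows from (7). At an OR node, (11) bounds each child's cost through a function of the form $\phi(z)=W(z^\lambda+\ln z)$, where $z\ge1$. Such functions are closed under addition and satisfy
$$\phi(2z)+\phi(1)\ln(ez)\le4\phi(z).$$
By Lemma 1, each of the at most $\lceil\log_2d\rceil$ tournament rounds multiplies the total coefficient $W$ by at most $4c$. Finally, $z^\lambda+\ln z\le2z^\lambda/\lambda$, which proves (11).

If every path has at most $h$ OR nodes, then $F\le2(2c'_d/\lambda)^h$ at the root. We choose $\lambda=h/(h+\ln m)$, so that $m^{\lambda/2}\le e^{h/2}$. A run with $\sigma=\beta=\epsilon/2$ is within $\epsilon$ of $\theta$ with probability at least $3/4$. Applying Hoeffding's inequality to the median of several runs gives the result.

**Theorem 1.** *Consider a tree with black-box summations, at most $h\ge1$ OR nodes on every path, and at most $d$ children per OR node. For $\delta\in(0,1)$, let $\widehat\theta$ be a median of $\lceil8\ln(1/\delta)\rceil$ runs of $\mathrm{Est}(\mathrm{root},\epsilon/2,\epsilon/2)$. Then*
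$$\Pr\big[e^{\widehat\theta-\epsilon}\le\pi^\star\le e^{\widehat\theta+\epsilon}\big]\ge1-\delta.$$
*For a constant $c_d$ depending only on $d$, the expected number of samples is at most*
$$\frac{GC}{\epsilon^2}\Big[c_d\Big(1+\frac{\ln m}{h}\Big)\Big]^h\ln\frac2\delta .$$

The algorithm does not need to know $G$.

## 4 LOWER BOUNDS

We now show that each level of $T_{b,h}$ costs a logarithm. We spread a small change in the optimum over many scales. At each scale, the change affects only the *correlation* between the two children of an OR node. Half of the OR nodes are ties, and these absorb samples at every scale.

Bounding the information gained per sample on one component has precedents in adaptive estimation [Lee and Valiant, 2021]. Our use of product likelihoods recalls Bar-Yossef *et al.* [2004].

### 4.1 A FAMILY OF HARD INSTANCES

A *strategy* is a randomized adaptive rule that takes a bounded number $N$ of samples. For two priors on instances, the likelihood ratio of a history depends only on the observations. It factorizes over independently drawn subtrees, and it is a martingale under the prior in the denominator. When we study one subtree, samples from other independent subtrees can be treated as internal randomness of the strategy.

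Fix an integer $L\ge1$ with $384\cdot4^L\le\sqrt b$, and a positive number $\rho_0\le2^{-L}/6$. Define
$$\rho_k=\frac{b\,2^{-L}}{32}\,\rho_{k-1},\qquad \eta_k=\frac{2^{-L}\rho_k}{12},\qquad \kappa_k=\frac2G\Big(\frac{2^{17}}{Lb^2}\Big)^k .$$
We construct priors $\mathcal P_k(x)$ on instances on $T_{b,k}$, for $0\le x\le\rho_k$, with three properties.

**(A)** For a constant $\mu_k$, the root log-value satisfies $\mathbb E(\theta-\mu_k-x)^2\le\eta_k^2$ under $\mathcal P_k(x)$.

**(B)** The likelihood ratio of $\mathcal P_k(x)$ to $\mathcal P_k(0)$ is $\Lambda(x)=\prod_i(1+xS_i)$, where the *scores* $S_i$ do not depend on $x$. Under $\mathcal P_k(0)$, each score is a martingale starting at zero. Each sample changes at most one score, and $\rho_k|S_i|\le1/2$.

**(C)** Under $\mathcal P_k(0)$, every strategy ends with $\mathbb E\sum_iS_i^2\le\kappa_k\,\mathbb EN$.

For $k=0$ we take the leaf $\mathsf B(x)$, with one score per sample. Property (A) holds with $\mu_0=0$, since $|\ln(1+x)-x|\le\rho_0^2/2\le\eta_0$. Properties (B) and (C) follow from (1) and Wald's identity.

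Now let $k\ge1$, and put $\tau_j=2^{-j}\rho_{k-1}$ for $1\le j\le L$. At an OR node, let $P_{u,v}$ draw the two subtrees independently from $\mathcal P_{k-1}(u)$ and $\mathcal P_{k-1}(v)$. Let $g(u,v)$ be the expected log-value of the node under $P_{u,v}$.

By (A), the node's log-value is within $\sqrt2\,\eta_{k-1}$ of $\mu_{k-1}+\max(u,v)$ in root mean square. Since $\eta_{k-1}=\tau_L/12$,
$$\gamma_j:=g(\tau_j,0)+g(0,\tau_j)-g(0,0)-g(\tau_j,\tau_j)\ \ge\ \tau_j-4\sqrt2\,\eta_{k-1}\ \ge\ \tau_j/2 .$$
For $0\le y\le\tau_L/32$ we have $2y/\gamma_j\le1/8$, so we may define a prior on the OR node by
$$Q(y)=\frac12P_{0,0}+\frac1{2L}\sum_{j=1}^L\Big[\Big(\frac14+\frac{2y}{\gamma_j}\Big)\big(P_{\tau_j,0}+P_{0,\tau_j}\big)+\Big(\frac14-\frac{2y}{\gamma_j}\Big)\big(P_{0,0}+P_{\tau_j,\tau_j}\big)\Big].$$
The prior $\mathcal P_k(x)$ draws the $b$ OR nodes independently from $Q(x/b)$.

**Property (A).** By the definition of $\gamma_j$, the mean log-value under $Q(y)$ exceeds that under $Q(0)$ by exactly $y$. Its variance is at most $(\tau_1+\sqrt2\,\eta_{k-1})^2\le\rho_{k-1}^2$. The root therefore has mean $\mu_k+x$, for a constant $\mu_k$, and variance at most $b\rho_{k-1}^2$. This is at most $\eta_k^2$ by the choice of $L$.

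**Property (B).** Let $\Lambda_j$ and $\Lambda'_j$ be the likelihood ratios of the two subtrees at $x=\tau_j$, and put
$$\psi_j=(\Lambda_j+1)(\Lambda_j'+1),\qquad \chi_j=(\Lambda_j-1)(\Lambda'_j-1).$$
The likelihood ratio of $Q(y)$ to $P_{0,0}$ is $B+yA$, where
$$B=\frac12+\frac1{8L}\sum_j\psi_j,\qquad A=-\frac1L\sum_j\frac{\chi_j}{\gamma_j}.$$
The ratio of $Q(y)$ to $Q(0)$ is thus $1+yS$ with $S=A/B$. In particular, $S$ is a martingale under $Q(0)$ starting at zero. Since $|\chi_j|\le\psi_j$, we have $|S|\le16/\tau_L$. The quantities $S/b$, one for each OR node, are the required scores.

### 4.2 THE INFORMATION IN ONE OR NODE

It remains to prove (C). Fix a strategy, and let $\mathbb E_0$ and $\Pr_0$ refer to $P_{0,0}$. Let $Y$ be the maximum, over both subtrees and all times, of
$$\Big|\sum_iS_i\Big|+\Big(\sum_iS_i^2\Big)^{1/2}, \tag{12}$$
where the $S_i$ are the scores of that subtree.

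No two scores change at the same time, so $\mathbb E_0(\sum_iS_i)^2=\mathbb E_0\sum_iS_i^2$. Both terms in (12) are nonnegative submartingales. Doob's inequality, property (C) at level $k-1$, and $Q(0)\ge\frac12P_{0,0}$ give
$$\mathbb E_0Y^2\le16\kappa_{k-1}\,\mathbb E_0N\le32\kappa_{k-1}\,\mathbb E_{Q(0)}N. \tag{13}$$
We split the scales according to the events $E_j=\{\tau_jY>1\}$.

**Unresolved scales.** If $E_j$ fails, (2) gives $|\ln\Lambda_j|\le\tau_jY\le1$, and likewise for $\Lambda'_j$. Hence $|\chi_j|\le4\tau_j^2Y^2$. Summing a geometric series,
$$\sum_{j:\,\tau_jY\le1}\frac{|\chi_j|}{\tau_j}\le8Y. \tag{14}$$

**Resolved scales.** On $E_j$, consider the first time at which (12) exceeds $1/\tau_j$ in either subtree. One step earlier, $\Lambda_j$ and $\Lambda'_j$ were both at most $e$. The last sample changed a single factor, which always lies in $[1/2,3/2]$. So at this time $\psi_j\le(1+3e)(1+e)<35$.

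Being a sum of four likelihood ratios, $\psi_j$ is a martingale under $P_{0,0}$. Optional stopping gives $\mathbb E_0[\psi_j1_{E_j}]\le35\Pr_0[E_j]$ for its final value. Therefore
$$\mathbb E_0\sum_j\frac{\psi_j1_{E_j}}{\tau_j^2}\le35\,\mathbb E_0\sum_{j:\,1/\tau_j<Y}\frac1{\tau_j^2}\le47\,\mathbb E_0Y^2. \tag{15}$$

**Combining the scales.** By (14) and $\gamma_j\ge\tau_j/2$,
$$|A|\le\frac2L\Big(8Y+\sum_j\frac{\psi_j1_{E_j}}{\tau_j}\Big).$$
We square this and divide by $B$. For the first term we use $B\ge1/2$. For the second we use Cauchy–Schwarz and $B\ge\sum_j\psi_j/(8L)$. This gives
$$\frac{A^2}{B}\le\frac8{L^2}\Big(128Y^2+8L\sum_j\frac{\psi_j1_{E_j}}{\tau_j^2}\Big).$$
With (13) and (15),
$$\mathbb E_{Q(0)}S^2=\mathbb E_0\frac{A^2}B\le\frac{4032}{L}\,\mathbb E_0Y^2\le\frac{2^{17}\kappa_{k-1}}{L}\,\mathbb E_{Q(0)}N.$$
Here $N$ counts the samples taken below this OR node. Dividing by $b^2$ and summing over the $b$ OR nodes proves (C), which completes the induction.

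### 4.3 THE PRICE ON COMPLETE TREES

Assume $b\ge1536^2$ and take the largest admissible $L$, so that $L=\Theta(\log b)$. Choose $\rho_0$ so that $\rho_h=4\epsilon$. Then $\rho_0\le16\cdot2^L/b\le2^{-L}/6$, as required.

Take a correct algorithm with worst-case expected cost $\bar N$, and stop it after $\lceil20\bar N\rceil$ samples. Use it to test $\mathcal P_h(0)$ against $\mathcal P_h(4\epsilon)$ by comparing its output with $\mu_h+2\epsilon$. Since $\eta_h\le\epsilon/6$, property (A) and the inequalities of Chebyshev and Markov bound each error probability by
$$\tfrac14+\tfrac1{36}+\tfrac1{20}<\tfrac13 .$$
By Pinsker's inequality, the divergence between the laws of the history is at least $2/9$. By (2), (B) and (C), the same divergence is
$$-\mathbb E\sum_i\ln(1+4\epsilon S_i)\le16\epsilon^2\kappa_h\bar N.$$
Hence
$$\bar N\ge\frac{G}{144\epsilon^2}\Big(\frac{Lb^2}{2^{17}}\Big)^h. \tag{16}$$
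Proposition 1 covers $b<1536^2$, and Theorem 1 supplies the upper bound.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $b\ge2$, $h\ge1$, $G\ge2$ and $0<\epsilon\le1/8$,*
$$(c_1\ln b)^h\ \le\ \frac{N^\star(T_{b,h})}{GC/\epsilon^2}\ \le\ (c_2\ln b)^h .$$
*In particular, $N^\star(T_{b,h})=\Theta(Gm^2\epsilon^{-2}\log^hm)$ for fixed $h$.*

If instead we fix $b$ with $c_1\ln b\ge2$ and let $h$ grow, the price is at least $2^h=m^{1/\log_2b}$. Thus no algorithm pays a price polylogarithmic in $m$ on all trees.

## 5 CONSEQUENCES

**Bounding versus solving.** A standard information argument shows that predicting a MAP solution costs much more than bounding its value. At each bottom OR node of $T_{b,h}$, independently let one uniformly random leaf be $\mathsf B(x)$ and the other $\mathsf B(0)$, where $\ln(1+x)=8\epsilon/m$.

A configuration within a factor $e^\epsilon$ of the optimum must choose the better leaf at $7m/8$ or more of its $m$ bottom nodes. An algorithm that succeeds with probability $3/4$ therefore makes at least $21m/32$ correct choices on average.

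Given the history, the hidden choices remain independent. Write their posterior probabilities as $(1\pm z_i)/2$. By Cauchy–Schwarz, the expected number of correct choices is at most $m/2+\frac12(m\,\mathbb E\sum_iz_i^2)^{1/2}$. Hence $\mathbb E\sum_iz_i^2\ge(5/16)^2m$.

By Pinsker's inequality, the mutual information between the hidden choices and the history is at least $\frac12\mathbb E\sum_iz_i^2$. It is at most the average divergence from the all-$\mathsf B(0)$ instance, which is at most $2x^2\,\mathbb EN/G$. Since $x\le16\epsilon/m$, we obtain the following.

**Proposition 2.** *On $T_{b,h}$ with $h\ge1$, returning a configuration of value at least $e^{-\epsilon}\pi^\star$ with probability $3/4$ requires $\Omega(Gm^3/\epsilon^2)$ expected samples in the worst case.*

**Nested expectations.** Let $V_0(z)$ be the mean of a reward in $[0,1]$, and let
$$V_k(z)=\mathbb E_{z'\mid z}\max_{a\in\{1,2\}}V_{k-1}(z',a).$$
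State spaces are arbitrary. For any $z$ already reached, one call to a simulator draws a successor, or a reward if $k=0$. We wish to estimate $V_h$ at the initial state, for fixed $h$.

For an upper bound, we keep the OR rule of Alg. 1 and average $\lceil\sigma^{-2}\rceil$ rewards at a leaf. At an expectation, we draw $\lceil3/\sigma^2\rceil$ successors, call each with parameters $(1,\beta/2)$, and average. Each term has variance at most $9/4$, so (4) holds.

By induction on $k$, the cost is $O(\sigma^{-2}\ln^k(e/\beta))$. Indeed, every call made by an OR node has bias parameter at least $\beta/(420r)$, so Lemma 1 applies with a constant function $\phi=O(\ln^{k-1}(e/\beta))$.

For a lower bound, view each AND node of $T_{b,h}$ as a uniformly random transition. Take $G=2$, and let each reward be half of a weight. Then $V_h=\frac12+\theta/(2m)$, where $\theta$ is now computed from the leaf values $x$ in place of $\ln(1+x)$. Property (A) is exact at the leaves, so the construction only needs $\rho_0\le1/2$.

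Choose $L=\lfloor\log_2(1/\epsilon)/(2h)\rfloor$, $b=(384\cdot4^L)^2$ and $\rho_h=8m\epsilon$. For small $\epsilon$ we have $L\ge1$ and $\rho_0=8\epsilon(32\cdot2^L)^h\le1/2$. The derivation of (16), with accuracy $2m\epsilon$, then shows that $\Omega(L^h/\epsilon^2)$ calls are needed.

**Theorem 3.** *Fix $h\ge1$. With two actions, rewards in $[0,1]$ and arbitrary state spaces, the minimax expected number of simulator calls needed to estimate $V_h$ within $\epsilon$ with probability $3/4$ is $\Theta(\epsilon^{-2}\log^h(1/\epsilon))$ as $\epsilon\to0$.*

## 6 CONCLUSION

We determined the price of multiple testing for marginal MAP on complete AND/OR trees with binary MAX variables and black-box summations, up to a constant factor per level. Each level costs one logarithm, and an estimator that rarely switches its incumbent attains this rate.

Our constants are large and compound with depth, so we make no claim about practical speed. Theorem 1 is also not tight for every tree; for example, it is loose on deep trees without decomposition. The lower bounds do not cover algorithms that search inside the summation problems, as MDIS does, or that exploit structure shared among them. The price for arbitrary tree shapes and large domains remains open.
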